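# Approximability of Vector Packing with Migration Costs: The Price Replaces the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reallocating virtual machines can be modeled as follows: a packing of $d$-dimensional vectors is given, and we rearrange it so as to minimize the number of bins plus $\beta$ times the total size of the moved items. The size of an item is its largest coordinate. We ask for the best asymptotic approximation ratio that holds for all $d$ at once. For every fixed $\beta>0$, the threshold for polynomial-time algorithms is exactly $1+1/\beta$, assuming $FPT\ne W[1]$. Quasi-polynomial time gives a strictly smaller ratio, which is only $\ln(1/\beta)-\ln\ln(1/\beta)+O(1)$ as $\beta\to0$. Improving this ratio by an additive 1.7 is NP-hard. If every migration has the same cost $\alpha$, we improve the known ratio $1/\alpha$ to $(1+o(1))\ln(1/\alpha)$ as $\alpha\to0$, in polynomial time. The leading term is optimal unless $P=NP$. All lower bounds require $d$ to be part of the input.

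**Keywords:** Virtual machine, migration, vector bin packing, approximation algorithms, quasi-polynomial time

## 1 Introduction

A data center saves energy by gathering its virtual machines (VMs) on few physical machines (PMs) and switching off the rest. This differs from classic bin packing in at least two ways. A VM needs several resources, so its demand is a vector. It is also running somewhere already, and moving it has a price.

Mann [16] studied these two aspects separately. With $d$ resources and free migration, he showed that the ratio $d^{1-\varepsilon}$ is impossible unless $P=NP$. For a single resource, he introduced two cost models. If each migration costs $\alpha<1$, then moving nothing is a $1/\alpha$-approximation. If a migration costs $\beta$ times the size of the VM, then repacking from scratch gives the asymptotic ratio $1+\beta+\varepsilon$. He left open how such aspects interact.

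One might expect the difficulties to add up. However, the optimum must also pay for its migrations, which limits how much it can gain from a clever packing. This suggests a question that does not seem to have been considered: *if migration has a positive price, what is the best approximation ratio that depends on this price alone, and not on the dimension?*

We measure a VM by the largest share it needs of any resource. In the model with size-proportional costs, the answer for polynomial time and asymptotic ratios is then $1+1/\beta$. Every larger ratio can be achieved, and no smaller one can unless $FPT=W[1]$.

This threshold does not survive a modest increase in running time. For every $\beta$, it can be beaten in time $N^{O(\log 2d)}$, where $N$ is the input length. Under the Exponential Time Hypothesis (ETH), this running time is nearly necessary. For example, at $\beta=0.01$ the polynomial-time threshold is 101, quasi-polynomial time achieves 5.75, and achieving 4.38 is NP-hard.

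All our positive results come from one greedy algorithm. We also apply it to other measures of size and to the model with uniform migration costs.

## 2 Preliminaries

The input consists of $n$ items with rational vectors $\mathbf{s}_i\in[0,1]^d$, and a partition of the items into non-empty feasible bins $B_1,\dots,B_m$. A set of items is *feasible* if the sum of its vectors is at most 1 in every dimension. The *size* of item $i$ is $w_i=\|\mathbf{s}_i\|_\infty$, except in Sections 3.5 and 3.6. We write $w(X)=\sum_{i\in X}w_i$.

A solution reassigns the items to the bins so that every bin is feasible. If $m'$ bins are non-empty and $M$ is the set of moved items, its cost is
$$m'+\beta\cdot w(M).$$
Here $\beta>0$ is a fixed rational number. We fix an optimal solution and write $OPT=m^*+\beta w^*$, where $m^*$ is its number of bins and $w^*$ is the size that it moves.

We may allow solutions to open new bins. Indeed, if $m'>m$, then moving nothing is cheaper. Otherwise, the new bins can be replaced by vacated ones at no extra cost.

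An *asymptotic $c$-approximation* returns a solution of cost at most $c\cdot OPT+O(1)$. Hidden constants may depend on fixed parameters such as $\beta$ and $\varepsilon$, but never on $d$.

Every set of size at most 1 is feasible. Hence, if all items of $X$ have size at most $\delta\le1/2$, applying Next Fit (NF) to the sizes packs $X$ into at most
$$w(X)/(1-\delta)+1\le(1+2\delta)\,w(X)+1 \tag{1}$$
bins.

The Lambert function $W$ is defined for $x>0$ by $W(x)e^{W(x)}=x$. It satisfies $W(x)=\ln x-\ln\ln x+o(1)$ as $x\to\infty$.

A *label cover* instance consists of a bipartite graph with sides $U,V$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge $uv$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. The *$\eta$-gap problem* is to decide whether all edges can be satisfied or at most an $\eta$ fraction can. We use the following known results, where $\omega$ denotes the clique number.

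* **(F1)** For every constant $g\ge1$ and computable $f$, the cases $\omega(G)\ge k$ and $\omega(G)<k/g$ cannot be distinguished in time $f(k)|G|^{O(1)}$, unless $FPT=W[1]$ [14].
* **(F2)** For every constant $\eta>0$, a 3SAT instance with $z$ clauses can be reduced in polynomial time to an $\eta$-gap instance with at most $z^{1+o(1)}$ edges and constant alphabets [17]. Under ETH, 3SAT cannot be solved in time $2^{o(z)}$ [11].
* **(F3)** For every $\eta>0$, the $\eta$-gap problem is NP-hard on biregular graphs whose degrees and alphabets depend only on $\eta$ [6, 19].
* **(F4)** There is a constant $C$ such that, for all large constants $K$, set cover with sets of at most $K$ elements cannot be approximated within $\ln K-C\ln\ln K$ in polynomial time, unless $P=NP$ [22].

## 3 Approximability of vector packing with migration costs

### 3.1 Polynomial time: the algorithm

For fixed $d$, vector bin packing has an asymptotic $(\ln d+1+\varepsilon)$-approximation due to Bansal et al. [3], later improved by Kulik et al. [13]. Sandeep proved a lower bound of $\Omega(\log d)$ [20]. Since the total size of the items is at most $dm^*$, using [3] in Mann's argument gives the ratio $\ln d+1+\beta d+\varepsilon$ for our problem.

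Migration is also studied in dynamic packing [9, 10] and in reoptimization [21], where packing quality and movement are bounded separately. Sums of activation and migration costs have been minimized by integer programming [15]. We know of no earlier dimension-free guarantee for our objective.

Our algorithm $A$ has two parameters, $L\ge1$ and $0<\delta\le1/2$. It tries to fill new bins with items of total size $L$, which is possible for $L>1$ if the items peak in different dimensions. Rehousing one unit of size would then cost $\beta+1/L$. Accordingly, let
$$\theta=\frac1{\beta+1/L},\qquad \mu=\max\{1/2,\;1-\theta\}.$$

1. Leave every bin with $w(B_j)\ge\theta$ untouched, and empty the others. Let $E$ be the set of removed items. Let $E_1$ contain those of size at least $\delta$, and let $E_0=E\setminus E_1$.
2. While $E_1$ has unpacked items, enumerate all feasible sets of at most $\lceil L/\delta\rceil$ of them. Put one of maximum total size into a new bin.
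3. Pack $E_0$ into new bins, by a method specified later. Let $b_0$ be the number of these bins.

The first two steps take time $N^{O(L/\delta)}$. The analysis of step 2 adapts that of greedy set cover [4].

**Lemma 1** *We have $w(E)\le OPT/\beta$, and the cost of $A$ is at most*
$$\Big(1+\ln\frac L\mu\Big)m^*+\Big(1+\frac1{\beta L}\Big)\beta w^*+\Big(b_0-\frac{w(E_0)}L\Big)+1 .$$

PROOF: Let $\kappa$ be the number of untouched bins. The optimal solution keeps at most $m^*$ initial bins non-empty, and it moves all items of the others. Therefore,
$$\kappa+\frac{w(E)}\theta=\sum_{j=1}^m\min\Big\{1,\frac{w(B_j)}\theta\Big\}\le m^*+\frac{w^*}\theta . \tag{2}$$
As $\theta<1/\beta$, the first claim follows.

Consider a round of step 2 in which the unpacked items of $E_1$ have total size $x$. Call the enumerated sets *candidates*. Some bin of the optimal solution contains a subset of these items of size at least $x/m^*$. Either this subset is a candidate, or any $\lceil L/\delta\rceil$ of its items form a candidate of size at least $L$. Thus the round packs size at least $\min\{L,x/m^*\}$.

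Every set of size at most 1 is a candidate, so $x>1$ unless the round is the last one. If $x>1$, take an inclusion-wise maximal set of size at most 1, and an unpacked item outside it. Both are candidates, and their sizes sum to more than 1. Hence one of them has size more than $1/2$. Moreover, the item is smaller than $\theta$, so the set has size more than $1-\theta$.

Consequently, every round except possibly the last packs size at least
$$f(x)=\max\{\mu,\min\{L,x/m^*\}\}.$$
Since $f$ is non-decreasing, such a round reduces $x$ to a value $x'$ with $\int_{x'}^x dy/f(y)\ge1$. The number $b_1$ of rounds therefore satisfies
$$b_1-1\le\int_0^{w(E_1)}\frac{dy}{f(y)}\le\frac{w(E_1)}L+\int_0^{Lm^*}\Big(\frac1{f(y)}-\frac1L\Big)dy=\frac{w(E_1)}L+m^*\ln\frac L\mu .$$
The cost of $A$ is at most $\kappa+\beta w(E)+b_1+b_0$. Substituting the bound on $b_1$ and applying (2) proves the lemma. □

**Theorem 2** *For every fixed $\beta,\varepsilon>0$, a solution of cost at most $(1+1/\beta+\varepsilon)\cdot OPT+2$ can be found in polynomial time, even if $d$ is part of the input.*

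PROOF: Let $L=1$ and $\delta=\min\{1/2,\varepsilon\beta/2\}$, and use NF in step 3. By (1) and Lemma 1,
$$b_0-w(E_0)\le2\delta w(E)+1\le\varepsilon\cdot OPT+1.$$
Moreover, $\mu\ge\beta/(1+\beta)$, so $\ln(1/\mu)\le\ln(1+1/\beta)<1/\beta$. The claim now follows from Lemma 1. □

### 3.2 Polynomial time: a matching lower bound

The choice $L=1$ seems wasteful, since an optimal bin may hold far more than one unit of size. We show that polynomial-time algorithms cannot exploit this.

The reduction first turns one hidden clique into a partition into cliques, using the shifting technique of Khanna, Linial, and Safra [12]. It then expresses conflicts between pairs of items by vectors of size $1/t$. Forbidding each bad $(t+1)$-set separately would take about $n^{t+1}$ dimensions. We use whole independent sets as padding instead, which needs far fewer.

**Theorem 3** *Let $\beta,\sigma>0$ and $1\le c<1+1/\beta$, and let $d$ be part of the input.*

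*(a) There is no polynomial-time asymptotic $c$-approximation, unless $FPT=W[1]$.*

*(b) For any $0<\varepsilon<1$, there is no asymptotic $c$-approximation running in time $N^{O((\log N)^{1-\varepsilon})}$, unless ETH fails.*

*Both statements hold even if all items have the same size, this size is at most $\sigma$, and each item starts in its own bin.*

PROOF: Assume that such an algorithm exists, and fix $g\ge1$ with $c(\beta+1/g)<1+\beta$. We use the algorithm to distinguish $\omega(G)\ge k$ from $\omega(G)\le k/g$. We may assume that $k$ exceeds any given constant, since otherwise enumeration solves this problem. Let $t=\lceil k/g\rceil$.

We may also assume that the vertices of $G$ are partitioned into independent sets $V_1,\dots,V_k$. To achieve this, take $k$ copies of the vertex set, and join two vertices in different copies if their originals are adjacent.

*From one clique to a partition.* Identify the vertices of $G$ with distinct elements of a prime field $\mathbb F_p$, where $3<p=O(|V(G)|)$. Let $\varphi(v)=(v,v^2,v^3)$. By Newton's identities, the sum $\varphi(u)+\varphi(v)+\varphi(v')$ determines the multiset $\{u,v,v'\}$.

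Define a graph $H$ on $\{1,\dots,k\}\times\mathbb F_p^3$. Vertices $(i,x)$ and $(j,y)$ are adjacent if $x-y=\varphi(u)-\varphi(v)$ for some edge $uv$ of $G$ with $u\in V_i$ and $v\in V_j$. The vertices with the same first coordinate form an independent set, called a *row*.

If $G$ has a clique $v_1,\dots,v_k$ with $v_i\in V_i$, then the sets
$$\{(i,\varphi(v_i)+y):1\le i\le k\},\qquad y\in\mathbb F_p^3,$$
partition $H$ into $k$-cliques.

On the other hand, $\omega(H)\le\omega(G)$ always holds. Let $\{(i,x_i):i\in J\}$ be a clique of $H$ with $|J|\ge2$. For each pair in $J$, choose an edge $u_{ij}u_{ji}$ with $u_{ij}\in V_i$, $u_{ji}\in V_j$, and $x_i-x_j=\varphi(u_{ij})-\varphi(u_{ji})$. Summing around a triangle $i,j,l$ gives
$$\varphi(u_{ij})+\varphi(u_{jl})+\varphi(u_{li})=\varphi(u_{ji})+\varphi(u_{lj})+\varphi(u_{il}).$$
Each side involves exactly one vertex of $V_i$, so $u_{ij}=u_{il}$. Thus $u_{ij}$ depends only on $i$, and these vertices form a $|J|$-clique in $G$.

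*The packing instance.* The items are the $n=kp^3$ vertices of $H$, each in its own bin. We create a dimension for each choice of two distinct non-adjacent vertices $a,b$ and $t-1$ rows. In this dimension, $a$, $b$, and all vertices of the chosen rows have coordinate $1/t$, and all other items have coordinate 0. Then $d\le2^kn^2$, and every item has size $1/t\le\sigma$.

A clique contains at most one of $a,b$ and at most one vertex of each row. Hence every clique is feasible. If $\omega(G)\ge k$, it follows that
$$OPT\le\frac nk+\frac{\beta n}t\le\frac nt\Big(\beta+\frac1g+\frac1k\Big). \tag{3}$$

If $\omega(G)\le k/g$, then any $t+1$ items include a non-adjacent pair $a,b$. The other $t-1$ items lie in at most $t-1$ rows, so some dimension has load $(t+1)/t$. Thus every solution has $m'\ge n/t$. At most $m'$ items stay in place, so for $t\ge\beta$ the cost is at least
$$m'+\frac{\beta(n-m')}t\ge\frac nt\Big(1+\beta-\frac\beta t\Big). \tag{4}$$

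Both $t$ and $n/t$ tend to infinity with $k$. By the choice of $g$, the assumed algorithm distinguishes (3) from (4) for large $k$. The construction takes time $2^{O(k)}|G|^{O(1)}$, so (a) follows from (F1).

For (b), apply (F2) with $\eta=1/(2g)$, and let $h\le z^{1+o(1)}$ be the number of edges. Split the edges into $k=\lfloor\sqrt h\rfloor$ blocks as evenly as possible. As in [7], let $G$ have a vertex for each block and each labeling of its endpoints that satisfies the whole block. Join vertices of different blocks if their labelings are consistent.

If the formula is satisfiable, then $\omega(G)\ge k$. Otherwise $\omega(G)\le k/g$, because every block has at least $h/(2k)$ edges. The graph has $2^{O(\sqrt h)}$ vertices, so the packing instance has length $N=2^{O(\sqrt h)}$. We could thus solve 3SAT in time $2^{O(h^{1-\varepsilon/2})}=2^{o(z)}$. □

### 3.3 Quasi-polynomial time: the algorithm

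To profit from $L>1$, step 3 needs something better than NF. It is known that vectors of size $O(\varepsilon^2/\log(d/\varepsilon))$ are easy to pack: see Azar et al. [1] for the online case, and Azar, Das, and Sun [2] for random placement followed by repair. We need a deterministic version, which follows from the method of conditional expectations [18].

**Lemma 4** *Let $0<\varepsilon\le1/3$ and $0<\delta\le\varepsilon^2/(4\ln(d^2/\varepsilon))$ be rational. Let $X$ be a set of items of size at most $\delta$, and let $\nu=\|\sum_{i\in X}\mathbf s_i\|_\infty$. Then $X$ can be packed in polynomial time into at most $(1+4\varepsilon)\nu+3$ bins.*

PROOF: We may assume $\nu>0$. Let $h=\lceil(1+\varepsilon)\nu\rceil$ and $\lambda=\ln(1+\varepsilon)/\delta\ge1$. For a partition of $X$ into groups $X_1,\dots,X_h$, define
$$\Phi=\sum_{j=1}^h\sum_{r=1}^d\prod_{i\in X_j}\Big(1+\frac{\varepsilon s_{i,r}}\delta\Big).$$
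Assign the items to groups independently and uniformly at random. Since $\ln(1+\varepsilon)-\varepsilon/(1+\varepsilon)\ge\varepsilon^2/4$, we have
$$\mathbb E[\Phi]\le hd\exp\Big(\frac\varepsilon{(1+\varepsilon)\delta}\Big)\le hd\,e^{\lambda-\varepsilon^2/(4\delta)}\le\frac{\varepsilon he^\lambda}d .$$
Conditional expectations of $\Phi$ are explicit sums of products. Assigning the items one by one, we can therefore find a partition with $\Phi\le\varepsilon he^\lambda/d$.

Consider a group whose largest load is $y>1$. Its size is at most $dy$. Since $1+\varepsilon x\ge(1+\varepsilon)^x$ on $[0,1]$, it contributes at least $e^{\lambda y}\ge ye^\lambda$ to $\Phi$. Hence the infeasible groups have total size at most $de^{-\lambda}\Phi\le\varepsilon h$. After repacking them by NF, we have at most $h+2\varepsilon h+1\le(1+4\varepsilon)\nu+3$ bins. □

Recalling that $\mu$ depends on $L$ and $\beta$, define
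$$\rho(\beta)=\inf_{L\ge1}\ \max\Big\{2-\frac1L+\ln\frac L\mu,\ \ 1+\frac1{\beta L}\Big\}. \tag{5}$$

**Theorem 5** *For every fixed $\beta,\varepsilon>0$, there is a deterministic asymptotic $(\rho(\beta)+\varepsilon)$-approximation running in time $N^{O(\log2d)}$. For every $\beta>0$,*
$$\rho(\beta)<1+1/\beta\qquad\text{and}\qquad\rho(\beta)\le1+W(2e/\beta).$$

PROOF: We may assume that $\varepsilon\le1/3$ is rational. Choose a rational $L$ that attains (5) up to $\varepsilon$. Choose $\delta$ within a factor of 2 of the bound in Lemma 4, and use that lemma in step 3. The running time is as claimed, because $L/\delta=O(\log 2d)$.

For $X=E_0$, we have both $\nu\le w(E_0)$ and $\nu\le m^*$. Hence
$$\nu\le w(E_0)/L+(1-1/L)\,m^*, \tag{6}$$
and so $b_0-w(E_0)/L\le(1-1/L+4\varepsilon)m^*+3$. By Lemma 1, the cost is at most $(\rho(\beta)+5\varepsilon)\cdot OPT+4$. Rescaling $\varepsilon$ gives the first claim.

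At $L=1$, the first term in (5) is at most $1+\ln(1+1/\beta)<1+1/\beta$. By continuity, both terms are below $1+1/\beta$ when $L$ is slightly larger than 1.

Finally, let $u=W(2e/\beta)$. If $u\ge1/\beta$, nothing remains to be proved. Otherwise, take $L=1/(\beta u)$. The second term in (5) equals $1+u$, and the first is at most $1+\ln(2eL)=1+u$. □

For each fixed $d$, this algorithm runs in polynomial time. Under ETH, Theorem 3(b) shows that the exponent $\log2d$ cannot be lowered to $(\log2d)^{1-\varepsilon}$. Conversely, Theorem 5 shows that Theorem 3(a) cannot be strengthened to NP-hardness unless all of NP is solvable in quasi-polynomial time.

### 3.4 Quasi-polynomial time: a lower bound

We now show that Theorem 5 is optimal up to an additive constant. First, we represent set systems by small vectors.

**Lemma 6** *Let $1\le t\le K$ be fixed integers, and let $\mathcal S$ be a family of sets with at most $K$ elements each. In polynomial time, we can assign to each element a vector with largest coordinate $1/t$, so that a set is feasible if and only if it has at most $t$ elements or is contained in a member of $\mathcal S$.*

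PROOF: Call the sets that should be infeasible *bad*. For every bad set $X$ with $|X|\le K+1$, create a dimension with coordinate $1/(|X|-1)\le1/t$ on $X$ and 0 elsewhere. This dimension is violated exactly by the supersets of $X$. Supersets of bad sets are bad, and every bad set has a bad subset with at most $K+1$ elements. Finally, give each element a private dimension with coordinate $1/t$. □

The next lemma is a form of Feige's hardness result for maximum coverage [6]; see also [8]. We include the standard argument because we need sets of constant cardinality.

**Lemma 7** *For every $0<\varepsilon<1$, there is a constant $K$ with the following property. Let $\mathcal S$ be a family of $K$-element subsets of a ground set of $kK$ elements, with each element in at most $K$ members. It is NP-hard to distinguish the following cases.*

*Yes: some $k$ members partition the ground set.*

*No: for every $j\ge0$, any $j$ members leave at least an $e^{-j/k}-\varepsilon$ fraction of the elements uncovered.*

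PROOF: Start from an instance given by (F3). Let $k=|U|$, and let $q$ be a constant. The elements are the tuples $(v,u_1,\dots,u_q,x)$, where $v\in V$, each $u_i$ is a neighbor of $v$, and $x:\Sigma_V\to\{1,\dots,q\}$. For $u\in U$ and $a\in\Sigma_U$, the set $S_{u,a}$ contains the tuples for which some $i$ satisfies $u_i=u$ and $x(\pi_{uv}(a))=i$.

For a random tuple, these $q$ events are disjoint, and each has probability $1/(kq)$. Thus each set contains exactly a $1/k$ fraction of the elements. The cardinality of the sets is constant, and each element is in at most $q|\Sigma_U|$ sets. Cloning all elements equally makes the former number at least the latter. A labeling that satisfies all edges gives $k$ sets that cover, and hence partition, the ground set.

In the other case, consider $rk$ sets. We may assume $r\le R=\ln(1/\varepsilon)$. Let $\Lambda(u)$ be the list of labels $a$ for which $S_{u,a}$ is chosen. For random $(v,u_1,\dots,u_q)$, the variable $Z=\sum_i|\Lambda(u_i)|$ has mean $qr$. Say that positions $i\ne i'$ *collide* if the projections of $\Lambda(u_i)$ and $\Lambda(u_{i'})$ to $v$ intersect.

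Label each $u$ by a random member of its list. Independently, label each $v$ by projecting a random member of the list of a random neighbor. Use arbitrary labels where a list is empty. Since no labeling satisfies more than an $\eta$ fraction of the edges, for any $Q$ the probability that two given positions collide and $Z\le Q$ is at most $Q^2\eta$. By Markov's inequality, some collision occurs with probability at most $qR/Q+q^2Q^2\eta$.

If there is no collision, a random $x$ leaves the tuple uncovered with probability at least $(1-1/q)^Z$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/q)^{qr}-qR/Q-q^2Q^2\eta .$$
Choosing $q$, then $Q$, and then $1/\eta$ large enough makes this at least $e^{-r}-\varepsilon$ for all $r\le R$. □

Algorithm $A$ never adds items to an untouched bin. The following reduction shows why this is hard to improve on. It uses bins in which moving a few tiny items makes room for many others, but finding those few items is NP-hard.

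**Theorem 8** *Let $\beta,\sigma>0$ and $1\le c<1+W(1/\beta)$. If $d$ is part of the input, then asymptotic $c$-approximation is NP-hard, even if all items have size at most $\sigma$.*

PROOF: Fix a rational $L>1$. Let $\varepsilon$ be so small that $R=\ln(1/\varepsilon)\ge\max\{1,4/\beta^2\}$, and take an instance from Lemma 7. By cloning elements, we may assume that $t=K/L$ is an integer with $1/t\le\min\{\sigma,\varepsilon/\beta\}$. We may also assume that $\mathcal S$ covers the ground set and that $k$ exceeds any given constant. Let $F=\lceil k\sqrt R\rceil$, so that $F\ge\max\{2,K,1/\sigma\}$.

*The packing instance.* Lemma 6 gives $kK$ items, which we call *guests*. Their total size is $kL$. Each guest starts in its own bin.

Extend $\mathcal S$ to a multiset $\mathcal S'$ by adding singletons until every element is in exactly $F$ members. Add one new dimension for each element. A *locked bin* contains one item for each $S\in\mathcal S'$. This item has coordinate $1/F$ in the new dimensions of the elements of $S$, and 0 elsewhere. A locked bin is thus exactly full in every new dimension.

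We add $k$ locked bins to the instance. Every guest gets coordinate $1/(FK)$ in every new dimension, which does not change its size.

*The Yes case.* From each locked bin, remove the $k$ items that correspond to the partition. This frees capacity $1/F$ in every new dimension, so each locked bin can receive the $K$ guests of one part. The removed items have total size at most $k/\sqrt R$, and we pack them by NF. Hence
$$OPT\le k\Big(1+\beta L+\frac{2+\beta}{\sqrt R}\Big)+1. \tag{7}$$

*The No case.* Every cover by members of $\mathcal S$ needs at least $Rk$ sets. The same holds for $\mathcal S'$, since each singleton is contained in a member of $\mathcal S$. Consider any solution, and let $\ell$ be the number of bins that contain a guest.

Each locked bin causes a cost of at least 1 in addition to these $\ell$ bins and the migration of guests. This is clear if the bin ends up non-empty and without a guest. Otherwise, it must have lost an item in every new dimension. The items that left it then form a cover, and moving them costs at least $\beta Rk/F\ge\beta\sqrt R/2\ge1$.

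Suppose that $rk$ bins contain more than $t$ guests. The guests of each such bin lie in a single member of $\mathcal S$. At least $(e^{-r}-\varepsilon)kK$ guests are therefore in bins with at most $t$ guests. Since $r+Le^{-r}\ge1+\ln L$, we obtain
$$\ell\ge rk+(e^{-r}-\varepsilon)kL\ge k(1+\ln L-\varepsilon L).$$
At most $\ell$ guests stay in place, so moving the guests costs at least $\beta kL-\beta\ell/t\ge\beta kL-\varepsilon\ell$. Altogether,
$$OPT\ge k\big(1+\beta L+(1-\varepsilon)(1+\ln L-\varepsilon L)\big). \tag{8}$$

For small $\varepsilon$ and large $k$, additive constants are negligible, and the ratio of (8) to (7) is arbitrarily close to
$$1+\frac{1+\ln L}{1+\beta L}.$$
Let $u=W(1/\beta)$. At $L=e^u$ we have $\beta L=1/u$, so this expression equals $1+u$. Choosing a rational $L$ close enough to $e^u$ completes the proof. □

Since $W(x)+\ln W(x)=\ln x$, we have $W(2e/\beta)-W(1/\beta)<\ln(2e)<1.7$. The bounds of Theorems 5 and 8 thus differ by less than 1.7 for every $\beta$.

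### 3.5 Other measures of size

An operator might instead charge for the sum of a VM's demands, or for their Euclidean norm. The bound (1) and Lemma 1 use only the inequality $w_i\ge\|\mathbf s_i\|_\infty$, so they remain valid. For these measures, the better ratio does not require quasi-polynomial time.

**Theorem 9** *Fix $1\le p<\infty$ and $\beta,\varepsilon>0$. Suppose that the input specifies rational sizes $w_i\ge\|\mathbf s_i\|_p$. Then a randomized polynomial-time algorithm finds a solution of expected cost at most $(\rho(\beta)+\varepsilon)\cdot OPT+O(1)$, even if $d$ is part of the input.*

PROOF: Since the norms are non-increasing in $p$, we may assume that $p\ge2$ is an integer. We use Nemirovski's inequality [5]: independent random vectors $Y_i$ with mean zero satisfy
$$\mathbb E\Big\|\sum_iY_i\Big\|_p^2\le(p-1)\sum_i\mathbb E\|Y_i\|_p^2 .$$

Assume $\varepsilon\le1$. Choose $L$ as in Theorem 5, and let $\delta=\varepsilon^4/(16p)$, which is a constant. Let $\nu=\|\sum_{i\in E_0}\mathbf s_i\|_\infty$. In step 3, assign the items independently and uniformly to $h=\lfloor(1+\varepsilon)\nu+\varepsilon w(E_0)\rfloor+1$ groups. Repack the infeasible groups by NF.

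Condition on the group of one item. The other items in this group have expected load at most $1/(1+\varepsilon)\le1-\varepsilon/2$ in every dimension. The deviation $D$ of their load vector from its mean satisfies
$$\mathbb E\|D\|_p^2\le\frac ph\sum_{i\in E_0}w_i^2\le\frac{p\delta}\varepsilon .$$
As $\delta\le\varepsilon/4$, the group can be infeasible only if $\|D\|_p>\varepsilon/4$. This has probability at most $16p\delta/\varepsilon^3=\varepsilon$.

It follows that $\mathbb E[b_0]\le(1+\varepsilon)\nu+3\varepsilon w(E_0)+2$. Now apply (6) and both claims of Lemma 1, and rescale $\varepsilon$. □

### 3.6 Uniform migration costs

In Mann's other model, the cost is $m'+\alpha|M|$ for a constant $0<\alpha<1$. His proof that moving nothing is a $1/\alpha$-approximation [16] works in every dimension. As $\alpha\to0$, this can be improved exponentially.

**Theorem 10** *Let $d$ be part of the input.*

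*(a) For every fixed $0<\alpha<1$, a solution of cost at most $(1+W(1/\alpha))\cdot OPT$ can be found in polynomial time.*

*(b) There is a constant $C'$ such that, for every sufficiently small fixed $\alpha$, no polynomial-time algorithm has ratio $\ln(1/\alpha)-C'\ln\ln(1/\alpha)$, unless $P=NP$.*

PROOF: For (a), run $A$ with $w_i=1$ for all items, $\beta=\alpha$, $\delta=1/2$, and $L=e^{W(1/\alpha)}$. The algorithm depends on $L$ only through the integers $\lceil\theta\rceil$ and $\lceil2L\rceil$, and $E_0$ is empty.

Every round of step 2, including the last, packs size at least 1. In the proof of Lemma 1, we may therefore replace $\mu$ by 1 and omit the additive 1. The claim follows from $\ln L=1/(\alpha L)=W(1/\alpha)$.

For (b), let $\lambda=\ln(1/\alpha)$ and $K=\lfloor1/(\alpha\lambda)\rfloor$. Take a set cover instance with sets of at most $K$ elements and optimum $k$. Apply Lemma 6 with $t=1$, and put each item into its own bin. There are at most $kK$ items, so $OPT\le k+\alpha kK\le(1+1/\lambda)k$.

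Conversely, a solution with $m'$ bins yields a cover with at most $m'$ sets. A $c$-approximation for our problem thus gives a $c(1+1/\lambda)$-approximation for set cover. By (F4), unless $P=NP$,
$$c\ge\frac{\ln K-C\ln\ln K}{1+1/\lambda}=\lambda-O(\ln\lambda).\qquad\square$$

## 4 Summary and future work

In both of Mann's cost models, a positive migration price allows an approximation ratio that is independent of the dimension. Table 1 summarizes how this ratio depends on the price. A question mark means that we prove no lower bound for that case.

Table 1: Approximability with $d$ part of the input. The ratios in the first three rows are asymptotic.

| Cost of moving $\mathbf s$ | Running time | Positive result | Negative result |
|---|---|---|---|
| $\beta\lVert\mathbf s\rVert_\infty$ | Polynomial | $1+1/\beta+\varepsilon$ | No ratio below $1+1/\beta$, unless $FPT=W[1]$ |
| $\beta\lVert\mathbf s\rVert_\infty$ | $N^{O(\log2d)}$ | $1+W(2e/\beta)+\varepsilon$; also some ratio below $1+1/\beta$ | Ratios below $1+W(1/\beta)$ are NP-hard |
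| $\beta\lVert\mathbf s\rVert_p$, fixed $p<\infty$ | Randomized polynomial | As in the previous row | ? |
| $\alpha$ | Polynomial | $1+W(1/\alpha)$ | No ratio $\ln(1/\alpha)-C'\ln\ln(1/\alpha)$ for small $\alpha$, unless $P=NP$ |

The first row is tight for every $\beta$. In the second row, we have determined the threshold only up to an additive constant. The gap has two sources: the factor $\mu$, which comes from large items, and the use of separate bins for $E_0$. Without them, Lemma 1 would give exactly the ratio $1+W(1/\beta)$ of Theorem 8.

Our lower bounds use many dimensions, whereas real PMs have few resource types. It would therefore be useful to find the best ratio as a joint function of $d$ and the migration price. It also remains open how the threshold $1+1/\beta$ changes when overloaded PMs incur a penalty.
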